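\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bSig}{\bm{\Sigma}}
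\newcommand{\bfeta}{\bm{\eta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\wh}{\widehat}
\newcommand{\tZ}{\widetilde{\bm{Z}}}

\title{A Short Proof of the Convergence Rate\\ of Partial Modal Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial modal tensor regression (PMTR) estimates the conditional mode of a response by compressing a tensor predictor along each of its modes and fitting a kernel modal regression to the compressed data. Han, Zhang and Ma proved that the estimator converges at the rate $n^{-2/7}$. Their proof controls three uniform stochastic expansions term by term. We give a short, self-contained proof of the same theorem under the same assumptions. After rescaling, the fifth derivatives of the kernel score tend to zero, so the score is asymptotically a polynomial, and a polynomial is controlled by finitely many of its values. Chebyshev's inequality at fixed points therefore gives a uniform linear approximation. This one approximation handles both the dimension reduction and the final regression. The proof needs no sample Hessian, oracle objective, truncation or empirical process theory.
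\end{abstract}

\section{Introduction}

Predictors in imaging and environmental studies often take the form of multiway arrays, and regression on such predictors usually begins by reducing their dimension. \citet{zhou2013} imposed a low-rank structure on the coefficient tensor. \citet{zhang2017} instead used partial least squares (PLS) to extract a few directions along each mode, and \citet{sun2025} carried this approach over to conditional quantiles.

A separate line of work concerns the most likely value of the response. \citet{parzen1962} and \citet{eddy1980} studied kernel estimators of the mode of a density, and \citet{lee1989}, \citet{kemp2012} and \citet{yao2014} developed regression for the conditional mode. Recently, \citet{han2026} joined the two lines in partial modal tensor regression (PMTR). Their main result, Theorem~1, states that the PMTR objective has a local maximizer within $O_p(n^{-2/7})$ of the true parameter when the bandwidths are of order $n^{-1/7}$.

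The difficulty in this theorem is that a kernel score with shrinking bandwidth is evaluated at data-dependent points, so it must be controlled uniformly. The proof of \citet{han2026}, the only one we know of, does this three times. Their Lemma~2 expands the estimated modal covariance, bounds each Taylor coefficient, and treats the remainder with an integrated envelope of a kernel derivative. Their Lemma~5 uses a second expansion to bound a sample Hessian and compare the score with an oracle score. The remainder bound obtained in this way is only $O_p(1)$, so the proof of the theorem adds a truncation of the covariates and a third, longer expansion.

This paper simplifies the proof in two ways. First, we replace the three expansions by one linearization of the score, in which uniformity follows from pointwise convergence by polynomial interpolation. No Taylor coefficient has to be computed. Second, we locate the maximizer directly from the linearized score, which removes the oracle objective and the sample Hessian. The proof uses no lemma of \citet{han2026} and only textbook tools. Their second theorem, on selecting the dimensions, is a separate result and is not treated here.

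Several ideas are borrowed. The plan of upgrading pointwise convergence to uniform convergence, and then working on a small ball around the optimum of the approximation, comes from the convexity method of \citet{pollard1991} and \citet{hjort1993}. The modal objective is not concave, so we use smoothness instead, through the classical interpolation argument behind inequalities of Landau--Kolmogorov type. Approximating a rescaled kernel criterion by a random parabola goes back to \citet{eddy1980}, and checking the sign of the score on a sphere to \citet{aitchison1958}. From \citet{han2026} we keep the stacked covariate vector, the bias and variance calculation for the score at zero, and the step-by-step perturbation of the PLS recursion. For the eigenvector step, where they cite \citet{yu2015}, we write out the one-line variational argument used by \citet{vu2012}.

Throughout, bold letters denote vectors and matrices, and calligraphic letters denote tensors. We write $\cX_{(k)}$ for the mode-$k$ unfolding of $\cX$ and $\|\cdot\|$ for the Euclidean or Frobenius norm. The kernel $\phi$ is the standard normal density, $\phi_b(t)=b^{-1}\phi(t/b)$, and $\tau_n=n^{-2/7}$.

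\section{Partial Modal Tensor Regression}

Consider a response $Y\in\R$, a vector covariate $\bZ\in\R^{p_z}$ and a centered tensor covariate $\cX\in\R^{p_1\times\cdots\times p_m}$ with separable covariance
$\operatorname{Cov}\{\vecop(\cX)\}=\bSig_m\otimes\cdots\otimes\bSig_1$.
The model is
\[
Y=\alpha_0+\bgam_0^\top\bZ+\langle\cB_0,\cX\rangle+\varepsilon
=\bV^\top\bth_0+\varepsilon,
\]
where $\tZ=(1,\bZ^\top)^\top$ and
\[
\bV=\bigl(\tZ^\top,\vecop(\cX)^\top\bigr)^\top\in\R^p,
\qquad
\bth_0=\bigl(\alpha_0,\bgam_0^\top,\vecop(\cB_0)^\top\bigr)^\top .
\]
The error has a conditional density $g(\cdot\mid\bV)$ with mode zero. In this notation, the distance $d(\bth_1,\bth_2)$ of \citet{han2026} is $\|\bth_1-\bth_2\|$.

\section{Modal Tensor PLS Algorithm}

We recall the estimator of \citet{han2026}, which uses two deterministic bandwidths $h_Z$ and $h$. Let $\bgam^0_{Y|Z}$ maximize $\E\phi_{h_Z}(Y-\bgam^\top\tZ)$ over a compact set, and let $\wh\bgam_{Y|Z}$ maximize the corresponding sample average. Denote the residuals by $e_i^0=Y_i-\tZ_i^\top\bgam^0_{Y|Z}$ and $\wh e_i=Y_i-\tZ_i^\top\wh\bgam_{Y|Z}$. The partial modal tensor covariance, its estimator and the estimated mode-wise covariances are
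\[
\cC=\E\{\phi_{h_Z}'(e^0)\cX\},
\qquad
\wh\cC=\frac1n\sum_{i=1}^n\phi_{h_Z}'(\wh e_i)\cX_i,
\qquad
\wh\bSig_k=\frac{1}{n\prod_{j\ne k}p_j}\sum_{i=1}^n\cX_{i(k)}\cX_{i(k)}^\top .
\]

For each mode $k$, the population algorithm starts from
\begin{equation}\label{eq:start}
\bM_{0k}=\cC_{(k)}\Bigl(\bigotimes_{j\ne k}\bSig_j^{-1}\Bigr)\cC_{(k)}^\top,
\end{equation}
with the factors in decreasing order of $j$. Put $r_k=\operatorname{rank}(\bM_{0k})$. For $s=1,\dots,r_k$, the algorithm takes a leading unit eigenvector $\bw_{sk}$ of $\bM_{s-1,k}$, forms $\bW_{sk}=(\bw_{1k},\dots,\bw_{sk})$, and updates
\begin{equation}\label{eq:deflate}
\bQ_{sk}=\bI-\bSig_k\bW_{sk}(\bW_{sk}^\top\bSig_k\bW_{sk})^{-1}\bW_{sk}^\top,
\qquad
\bM_{sk}=\bQ_{sk}\bM_{0k}\bQ_{sk}^\top .
\end{equation}
We collect the outputs $\bW_k=\bW_{r_kk}$ in the block diagonal matrix
\begin{equation}\label{eq:L}
\bL=\operatorname{diag}\bigl(\bI_{p_z+1},\ \bW_m\otimes\cdots\otimes\bW_1\bigr).
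\end{equation}
As in \citet{han2026}, the true coefficient is assumed to have the Tucker form $\cB_0=[\![\mathcal D_0;\bW_1,\dots,\bW_m]\!]$. Equivalently,
\[
\bth_0=\bL\bfeta_0,
\qquad
\bfeta_0=\bigl(\alpha_0,\bgam_0^\top,\vecop(\mathcal D_0)^\top\bigr)^\top .
\]

The sample algorithm applies \eqref{eq:start}--\eqref{eq:L} to $\wh\cC,\wh\bSig_1,\dots,\wh\bSig_m$, extracts $d_k$ directions in mode $k$, and returns $\wh\bL$. The reduced covariates are $\wh\bL^\top\bV_i$. The PMTR estimator is $\wh\bth=\wh\bL\wh\bfeta$, where $\wh\bfeta$ is a local maximizer of
\[
Q_{n,h}(\bfeta)=\frac1n\sum_{i=1}^n\phi_h\bigl(Y_i-\bV_i^\top\wh\bL\bfeta\bigr).
\]

\section{Theoretical Properties}

Population quantities such as $\cC$, $\bL$ and $\bfeta_0$ may depend on $n$ through $h_Z$. The constants in the following conditions do not.

\begin{enumerate}[label=(C\arabic*),leftmargin=2.8em]
\item\label{C1} The observations are i.i.d., the dimensions $p_z$, $p_k$ and $r_k$ are fixed, and $\E\|\bV\|^6<\infty$.

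\item\label{C2} The vector $\bfeta_0$ lies in a compact parameter space and stays bounded away from its boundary.

\item\label{C3} $\wh\bgam_{Y|Z}-\bgam^0_{Y|Z}=O_p\{h_Z^2+(nh_Z^3)^{-1/2}\}$.

\item\label{C4} For all $k$ and $1\le s\le r_k$, the eigenvalues of $\bSig_k$ and $\bW_{sk}^\top\bSig_k\bW_{sk}$ are bounded away from zero, and the two largest eigenvalues of $\bM_{s-1,k}$ differ by at least $\Delta>0$. Signs are chosen so that $\wh\bw_{sk}^\top\bw_{sk}\ge0$.

\item\label{C5} Almost surely $g'(0\mid\bV)=0$, and $\bJ=\bL^\top\E\{g''(0\mid\bV)\bV\bV^\top\}\bL$ satisfies $\lambda_{\min}(-\bJ)\ge c>0$.

\item\label{C6} The conditional density of $e^0$ given $\bV$ is of class $C^3$. It and its first three derivatives are bounded on $\R$ by a nonrandom constant.
\end{enumerate}

Each condition is among the hypotheses of Theorem~1 of \citet{han2026}, read with the uniformity conventions stated just before that theorem. We have left out their orthogonality condition and their condition on the fourth derivative of $g$, which are not needed. Their remaining moment and bandwidth conditions follow from \ref{C1} and $h\asymp n^{-1/7}$.

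The first lemma turns pointwise convergence into uniform convergence.

\begin{lemma}\label{lem:interp}
Let $\bG_n:\R^p\to\R^p$ be random maps of class $C^5$. Suppose that $\bG_n(\bu)=o_p(1)$ for each fixed $\bu$, and that every fifth-order partial derivative of $\bG_n$ is $o_p(1)$ uniformly on $\R^p$. Then
\[
\sup_{\bu\in\R^p}\frac{\|\bG_n(\bu)\|}{1+\|\bu\|^5}=o_p(1).
\]
\end{lemma}

The second lemma linearizes the kernel score. It covers both stages of PMTR.

\begin{lemma}\label{lem:score}
Assume \ref{C1} and \ref{C6}. Let $e$ be either $e^0$ or $\varepsilon$, let $f(\cdot\mid\bV)$ be its conditional density, and let $b\asymp n^{-1/7}$. Define
\[
\bS_n(\bv)=\frac1n\sum_{i=1}^n\phi_b'(e_i-\bV_i^\top\bv)\bV_i,
\qquad
\bH=\E\{f''(0\mid\bV)\bV\bV^\top\}.
\]
Then
\begin{equation}\label{eq:zero}
\E\bS_n(\bzero)=-\E\{f'(0\mid\bV)\bV\}+O(\tau_n),
\qquad
\bS_n(\bzero)-\E\bS_n(\bzero)=O_p(\tau_n),
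\end{equation}
and, for any random radius $\delta_n=O_p(\tau_n)$,
\begin{equation}\label{eq:linear}
\sup_{\|\bv\|\le\delta_n}\|\bS_n(\bv)-\bS_n(\bzero)+\bH\bv\|=o_p(\tau_n).
\end{equation}
\end{lemma}

The role of the fifth derivative is easy to see. The sup norms of the kernel derivatives bound the $j$th derivatives of $\bu\mapsto\tau_n^{-1}\bS_n(\tau_n\bu)$ by a constant times $b^{j-4}n^{-1}\sum_i\|\bV_i\|^{j+1}$. This crude bound first becomes small at $j=5$, where it uses exactly the six moments in \ref{C1}. Lemma~\ref{lem:interp} makes it unnecessary to examine the lower derivatives.

Taking $e=e^0$ in Lemma~\ref{lem:score} gives the accuracy of the dimension reduction.

\begin{lemma}\label{lem:pls}
Under \ref{C1}, \ref{C3}, \ref{C4} and \ref{C6}, if $d_k=r_k$ for all $k$ and $h_Z\asymp n^{-1/7}$, then $\wh\bL-\bL=O_p(\tau_n)$.
\end{lemma}

Taking $e=\varepsilon$ then gives the theorem.

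\begin{theorem}[\citealp{han2026}, Theorem 1]\label{thm:main}
Assume \ref{C1}--\ref{C6}, let $d_k=r_k$ for all $k$, and let $h_Z\asymp h\asymp n^{-1/7}$. There is a sequence $\wh\bfeta$ that is a local maximizer of $Q_{n,h}$ with probability tending to one and satisfies
\[
\|\wh\bfeta-\bfeta_0\|=O_p(n^{-2/7}),
\qquad
d(\wh\bth,\bth_0)=O_p(n^{-2/7}).
\]
\end{theorem}

Complete proofs are given in Appendix~\ref{app}.

\section{Conclusion}

The convergence rate of PMTR follows from one linearization of the kernel score, applied once to the marginal residuals and once to the regression errors. Because the rescaled score is asymptotically a polynomial of fixed degree, the linearization only has to be checked at fixed points. The tensor structure enters only through the bound $\wh\bL-\bL=O_p(n^{-2/7})$. The proof of Theorem~\ref{thm:main} therefore applies unchanged to modal regression after any other bounded linear reduction estimated with that accuracy.

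Like the original theorem, the argument keeps the dimensions fixed and takes the rate of the marginal fit as an assumption. The interpolation grid has $5^p$ points, so growing dimensions would call for a different method.

\appendix
\section{Proofs of the Lemmas and the Theorem}\label{app}

\subsection{Proof of Lemma \ref{lem:interp}}

\begin{proof}
Let $\bT_n$ be the Taylor polynomial of $\bG_n$ of degree four at the origin. By Taylor's theorem, there is a random variable $\rho_n=o_p(1)$ such that
\[
\|\bG_n(\bu)-\bT_n(\bu)\|\le\rho_n\|\bu\|^5
\qquad\text{for all }\bu .
\]
Hence $\bT_n(\ba)=o_p(1)$ at each point $\ba$ of the finite grid $\{0,1,2,3,4\}^p$. By Lagrange interpolation in each variable, the coefficients of $\bT_n$ are fixed linear combinations of these values, so they are all $o_p(1)$. Every monomial of degree at most four is bounded in absolute value by $1+\|\bu\|^5$, and the result follows.
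\end{proof}

\subsection{Proof of Lemma \ref{lem:score}}

\begin{proof}
Given $\bV$, the difference $\varepsilon-e^0$ is constant, so $f$ obeys the bounds of \ref{C6} for either choice of $e$. We use throughout that
\[
\tau_n\asymp b^2,\qquad n^{-1}\asymp b^7,\qquad \|\phi_b^{(j)}\|_\infty=O(b^{-j-1}).
\]

\noindent\emph{Step 1: The score at zero.}
One integration by parts gives
\[
\mu(s):=\E\{\phi_b'(e-s)\mid\bV\}=-\int\phi(t)f'(s+bt\mid\bV)\,dt .
\]
Since $f'''$ is bounded and $\int t\phi(t)\,dt=0$, we have, with nonrandom implied constants,
\begin{equation}\label{eq:mu}
\mu(0)=-f'(0\mid\bV)+O(b^2),
\qquad
\mu(s)-\mu(0)=-f''(0\mid\bV)\,s+O(b|s|+s^2).
\end{equation}
The first relation proves the first part of \eqref{eq:zero}. Since $f$ is bounded and $\int(\phi_b')^2=O(b^{-3})$, each coordinate of $\bS_n(\bzero)$ has variance $O(n^{-1}b^{-3})=O(\tau_n^2)$. This proves the second part.

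\medskip
\noindent\emph{Step 2: Pointwise linearity.}
Put
\[
\bG_n(\bu)=\tau_n^{-1}\{\bS_n(\tau_n\bu)-\bS_n(\bzero)\}+\bH\bu,
\]
and fix $\bu$. The second relation in \eqref{eq:mu}, with $s=\tau_n\bV^\top\bu$, gives $\E\bG_n(\bu)=O(b+\tau_n)$. Moreover, $\bG_n(\bu)-\bH\bu$ is an average of $n$ i.i.d.\ vectors, and by the mean value theorem the $i$th has norm at most $\|\phi_b''\|_\infty\|\bu\|\|\bV_i\|^2$. Each coordinate of $\bG_n(\bu)$ thus has variance $O(n^{-1}b^{-6})=O(b)$. By Chebyshev's inequality, $\bG_n(\bu)=o_p(1)$.

\medskip
\noindent\emph{Step 3: Uniformity.}
Every fifth-order partial derivative of $\bG_n$ is bounded in norm, on all of $\R^p$, by
\[
\tau_n^4\,\|\phi_b^{(6)}\|_\infty\,\frac1n\sum_{i=1}^n\|\bV_i\|^6
=O_p(b^8\cdot b^{-7})=o_p(1).
\]
Lemma~\ref{lem:interp} now bounds the left side of \eqref{eq:linear} by $\tau_n\{1+(\delta_n/\tau_n)^5\}\,o_p(1)=o_p(\tau_n)$.
\end{proof}

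\subsection{Proof of Lemma \ref{lem:pls}}

\begin{proof}
Write $\wh\bA\approx\bA$ if $\bA$ is nonrandom and bounded in $n$, and $\wh\bA-\bA=O_p(\tau_n)$.

\medskip
\noindent\emph{Step 1: The inputs of the algorithm.}
Apply Lemma~\ref{lem:score} with $(e,b)=(e^0,h_Z)$. Let $\wh\bv\in\R^p$ be $\wh\bgam_{Y|Z}-\bgam^0_{Y|Z}$ followed by zeros, so that $\wh e_i=e_i^0-\bV_i^\top\wh\bv$, and $\wh\bv=O_p(\tau_n)$ by \ref{C3}. Since $f'$ and $\bH$ are bounded, \eqref{eq:zero} and \eqref{eq:linear} give $\bS_n(\wh\bv)\approx\E\bS_n(\bzero)$. The coordinates belonging to $\cX$ read $\wh\cC\approx\cC$.

By separability, $\E\wh\bSig_k=c_k\bSig_k$ with $c_k=\prod_{j\ne k}\{\operatorname{tr}(\bSig_j)/p_j\}>0$. By Chebyshev's inequality, $\wh\bSig_k-c_k\bSig_k=O_p(n^{-1/2})$. Dividing each $\wh\bSig_k$ by $c_k$ only rescales the sample matrices $\wh\bM_{sk}$ by positive numbers, and so does not change $\wh\bL$. We may therefore assume that $\wh\bSig_k\approx\bSig_k$.

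\medskip
\noindent\emph{Step 2: The operations of the algorithm.}
The relation $\approx$ is preserved by rearranging entries and by sums, products and Kronecker products. It is preserved by inversion when $\bA^{-1}$ is bounded: with probability tending to one, $\wh\bA^{-1}$ exists and is bounded, and $\wh\bA^{-1}-\bA^{-1}=\wh\bA^{-1}(\bA-\wh\bA)\bA^{-1}$.

It is also preserved by taking leading unit eigenvectors $\bw$ and $\wh\bw$ of symmetric matrices $\bM$ and $\wh\bM=\bM+\bE$, provided that $\bM$ has eigengap at least $\Delta$ and $t=\wh\bw^\top\bw\ge0$. Indeed,
\[
\frac\Delta2\|\wh\bw-\bw\|^2
\le\Delta(1-t^2)
\le\bw^\top\bM\bw-\wh\bw^\top\bM\wh\bw
\le\wh\bw^\top\bE\wh\bw-\bw^\top\bE\bw
\le2\|\bE\|\,\|\wh\bw-\bw\|.
\]
The first three inequalities use, in turn, $\|\wh\bw-\bw\|^2=2(1-t)$, the eigengap, and $\wh\bw^\top\wh\bM\wh\bw\ge\bw^\top\wh\bM\bw$. Thus $\|\wh\bw-\bw\|\le4\|\bE\|/\Delta$.

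The algorithm \eqref{eq:start}--\eqref{eq:L} consists of a fixed number of these operations, and \ref{C4} supplies the bounded inverses, the eigengaps and the signs. Hence $\wh\bL\approx\bL$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Apply Lemma~\ref{lem:score} with $(e,b)=(\varepsilon,h)$. Then $\bJ=\bL^\top\bH\bL$, and $\bS_n(\bzero)=O_p(\tau_n)$ by \eqref{eq:zero} and \ref{C5}. The quantities $\bL$, $\bH$, $\bJ^{-1}$ and $\bfeta_0$ are bounded, so Lemma~\ref{lem:pls} gives
\[
\bfeta^*:=\bfeta_0+\bJ^{-1}\bL^\top\bigl\{\bS_n(\bzero)-\bH(\wh\bL-\bL)\bfeta_0\bigr\}
=\bfeta_0+O_p(\tau_n).
\]
Let $B_n$ be the closed ball of radius $\tau_n$ around $\bfeta^*$. By \ref{C2}, it lies in the parameter space with probability tending to one. Uniformly over $\bfeta\in B_n$, we have $\bfeta-\bfeta_0=O_p(\tau_n)$ and
\begin{equation}\label{eq:v}
\bv:=\wh\bL\bfeta-\bth_0
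=\bL(\bfeta-\bfeta_0)+(\wh\bL-\bL)\bfeta_0+O_p(\tau_n^2)
=O_p(\tau_n).
\end{equation}
Let $\wh\bfeta$ maximize the continuous function $Q_{n,h}$ over $B_n$, with ties broken lexicographically. Taking $\bfeta=\wh\bfeta$ above gives both stated rates.

It remains to show that $\wh\bfeta$ is interior to $B_n$. Since $Y_i-\bV_i^\top\wh\bL\bfeta=\varepsilon_i-\bV_i^\top\bv$, equations \eqref{eq:linear} and \eqref{eq:v} give, uniformly over $\bfeta\in B_n$,
\[
\nabla Q_{n,h}(\bfeta)
=-\wh\bL^\top\bS_n(\bv)
=\bL^\top\{\bH\bv-\bS_n(\bzero)\}+o_p(\tau_n)
=\bJ(\bfeta-\bfeta^*)+o_p(\tau_n).
\]
By \ref{C5}, uniformly over the boundary of $B_n$,
\[
(\bfeta-\bfeta^*)^\top\nabla Q_{n,h}(\bfeta)\le-c\tau_n^2+o_p(\tau_n^2).
\]
Thus, with probability tending to one, $Q_{n,h}$ strictly increases on moving slightly toward $\bfeta^*$ from any boundary point. On this event $\wh\bfeta$ is an interior point of $B_n$, and hence a local maximizer of $Q_{n,h}$.
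\end{proof}

\end{document}
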